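# Discriminator Complexity of Representation Learning with Continuous Latent Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation for reinforcement learning can be trained to predict the Bellman backups of a growing list of adversarially chosen test functions, called discriminators. With linear prediction heads, the list is known to stay short. We ask how long it must be with the Lipschitz heads that Song et al. (2024) use for $d$-dimensional continuous latent dynamics. For their iterative algorithm on convex latent spaces with $d\ge4$, the worst-case answer at accuracy $\varepsilon$ is $\varepsilon^{-d\pm o(1)}$, and no other choice of discriminators does better.

The answer changes if the decoder is trained with $1$-Lipschitz heads but tested and used with $\Lambda$-Lipschitz heads. The exponent remains $d$ for $\Lambda<3$ and is at most $d/2$ for $\Lambda>3$. Once $\Lambda$ exceeds $\sqrt d$ by a polylogarithmic factor, $O(d/\varepsilon^2)$ discriminators suffice. This count is optimal, and the $\sqrt d$ threshold is optimal up to logarithms.

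## 1 Introduction

An agent that controls a continuous system from images needs a representation in which it can plan. One way to obtain it is to require *Bellman consistency*: the backup of every function of interest should be a simple function of the learned state. There are too many such functions to train on all of them, so implementations keep a finite list. Each entry costs a prediction head, memory, and another round of training.

**Bellman consistency with continuous dynamics.** Song, Wu, Foster and Krishnamurthy (2024) develop this approach for the RichCLD framework, in which rich observations are emitted by a latent system with Lipschitz dynamics. Their objective, BCRL.C, asks that backups be Lipschitz functions of the decoded state. Their experiments use an iterative version, Iter-BCRL.C, which alternates between fitting a decoder to the current list and adding a discriminator on which that decoder fails.

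They give no bound on the length of the list, and their locomotion experiments cap it at 125 to save computation and memory. The bounds known for linear heads (Modi et al., 2021; Zhang et al., 2022; Mhammedi et al., 2023) rely on the backups lying in a low-dimensional vector space. Lipschitz backups need not lie in any such space, and a packing argument gives only $\exp(\widetilde O(\varepsilon^{-d}))$. This leads to our question:

> *How many discriminators must a decoder fit before it is Bellman consistent for all of them?*

### 1.1 Contributions

The answer depends on the ratio $\Lambda\ge1$ between the Lipschitz constant allowed at test time and the one enforced in training. We call this ratio the *slack*. Iter-BCRL.C has $\Lambda=1$.

**(C1) The exponent without slack.** On convex latent spaces with $d\ge4$, Iter-BCRL.C needs $\varepsilon^{-d\pm o(1)}$ discriminators in the worst case. The lower bound holds even if the list is chosen with full knowledge of the environment.

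**(C2) A transition at slack 3.** The exponent is still $d$ for every $\Lambda<3$. For $\Lambda>2k-1$, it is at most $\max\{2,d/k\}$.

**(C3) A linear count at slack $\sqrt d$.** For $\Lambda\ge C\sqrt d\log^{3/2}(1/\varepsilon)$, the iteration stops after $O(d/\varepsilon^2)$ rounds, whatever the decoder class. No amount of slack improves this count in general, and slack $d^{1/2-\gamma}$ leaves it superpolynomial in $d$ for every $\gamma>0$.

**(C4) A finite-sample algorithm.** With this slack, a Bellman-consistent decoder can be learned from data with $O(d/\varepsilon^2)$ regressions and discriminator searches.

**Paper organization.** Section 2 defines the problem. Section 3 gives the lower bounds and treats constant slack. Section 4 gives the upper bounds in (C3) and (C4), and Section 5 lists open questions. The appendices contain related work and all proofs.

## 2 Problem Setting

**The RichCLD model.** We need only one layer of the model. An unknown decoder $\phi^\star:\mathcal X\to\mathcal S$ maps observations to latent states. The space $\mathcal Z=\mathcal S\times\mathcal A$ of latent state-action pairs carries the metric $D=D_{\mathcal S}+D_{\mathcal A}$. For $z=(x,a)$, write $\phi(z)=(\phi(x),a)$.

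Call a metric space *$d$-dimensional* if it has an $\eta$-cover of size at most $(2/\eta)^d$ for every $\eta\in(0,1]$. We assume that $\mathcal Z$ is $d$-dimensional with $d\ge1$. In the notation of Song et al., $d=\dim_{\mathcal S}+\dim_{\mathcal A}$.

**Assumption 2.1** (Lipschitz dynamics). *The law of the next observation $x'$ depends on $z$ only through $\phi^\star(z)$. As a function on $\mathcal Z$, this law is $1$-Lipschitz in total variation.*

**Assumption 2.2** (Realizability). *The learner has a finite class $\Phi$ of decoders that contains $\phi^\star$.*

**Heads and discriminators.** Let $\mathrm{Lip}_\Lambda$ be the set of $\Lambda$-Lipschitz functions $\mathcal Z\to[0,1]$. The discriminator class is
$$\mathcal F=\{g\circ\phi:\ \phi\in\Phi,\ g:\mathcal S\to[0,1]\text{ is }1\text{-Lipschitz}\}.$$
Both classes are compact in the supremum norm, so the extrema below are attained.

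The backup of $f$ is $\mathcal P[f](z)=\mathbb E[f(x')\mid z]$. Given a data distribution $\rho$ on $\mathcal X\times\mathcal A$ with $L_2$ norm $\|\cdot\|_\rho$, define
$$\mathrm{err}_\Lambda(\phi,f)=\min_{g\in\mathrm{Lip}_\Lambda}\|g\circ\phi-\mathcal P[f]\|_\rho .$$
Assumption 2.1 gives $\mathrm{err}_1(\phi^\star,f)=0$ for every $f$. The population BCRL.C objective is $\max_{f\in\mathcal F}\mathrm{err}_1(\phi,f)^2$.

**The iteration.** At the population level, round $t=1,2,\dots$ consists of three steps.

1. Choose $\phi^t\in\arg\min_{\phi\in\Phi}\sum_{i<t}\mathrm{err}_1(\phi,f^i)^2$.
2. Choose $f^t\in\arg\max_{f\in\mathcal F}\mathrm{err}_\Lambda(\phi^t,f)$.
3. Return $\phi^t$ if $\mathrm{err}_\Lambda(\phi^t,f^t)\le\varepsilon$.

Our lower bounds apply to every way of choosing the list, through the following notion.

**Definition 2.1** (Sufficient set). *A set $\mathcal G\subseteq\mathcal F$ is $(\Lambda,\varepsilon)$-sufficient if every $\phi\in\Phi$ with $\mathrm{err}_1(\phi,f)=0$ for all $f\in\mathcal G$ satisfies $\max_{f\in\mathcal F}\mathrm{err}_\Lambda(\phi,f)\le\varepsilon$.*

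Our upper bounds allow approximate fits and an arbitrary failing discriminator in each round.

**Definition 2.2** (Run). *A $(\Lambda,\varepsilon)$-run of length $T$ is a sequence $(\phi^t,f^t)_{t\le T}$ such that, for every $t$,*
$$\sum_{i<t}\mathrm{err}_1(\phi^t,f^i)^2\le\Big(\frac{\varepsilon}{4\Lambda}\Big)^2\qquad\text{and}\qquad\mathrm{err}_\Lambda(\phi^t,f^t)>\varepsilon .$$

The unsuccessful rounds of the iteration form a run. A run whose discriminators are not sufficient can be extended. Hence a bound on the length of runs controls both the number of rounds and the size of the smallest sufficient set.

**Additional notation.** Throughout, $\varepsilon\in(0,1/2]$ and $[n]=\{1,\dots,n\}$. The notation $O(\cdot)$ hides absolute constants, while $\widetilde O(\cdot)$ also hides powers of $\log(1/\varepsilon)$ and factors depending on $d$ and $\Lambda$.

## 3 Discriminator Complexity for the RichCLD Framework

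One might expect a few discriminators to be enough, since $d$ well-chosen numbers identify a point of $[0,1]^d$. However, a decoder can distinguish two states and still place them too close together for a Lipschitz head to give them different values. We show that this can happen in many ways, each detected by a different discriminator.

**Lower bounds.**

**Theorem 3.1.** *Let $d$ be a positive integer, let $\mathcal S=[0,1]^d$ with the $\ell_\infty$ metric, and let $|\mathcal A|=1$. In each case below, there are a model, a class $\Phi$ and a distribution $\rho$, satisfying Assumptions 2.1 and 2.2, for which every $(\Lambda,\varepsilon)$-sufficient set has at least $T$ elements.*

- *(a) If $1\le\Lambda<3$, $\gamma>0$, and $\varepsilon$ is small enough in terms of $d,\Lambda,\gamma$, then $T\ge\varepsilon^{-d+\gamma}$.*
- *(b) If $\Lambda\ge1$ and $\varepsilon\le1/64$, then $T\ge\frac12\,\varepsilon^{-d/(512\Lambda^2\log(2d))}$.*
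- *(c) If $\Lambda\ge1$ and $2^{-d/4}\le\varepsilon\le1/64$, then $T\ge d/(1000\,\varepsilon^2)$.*

*On these instances, the iteration with uniformly random tie-breaking in step 1 takes at least $T/2$ rounds in expectation.*

Each bad decoder in the construction pulls together the endpoints of one matching on the states. The matching must be large to cause error on average under $\rho$, and the discriminators for the other matchings must not notice it. For $\Lambda<3$, large induced matchings meet both requirements. We therefore use a graph of the type introduced by Ruzsa and Szemerédi (1978). Appendix C.1 gives the proof.

**Upper bounds for constant slack.** A metric space is *geodesic* if any two points are joined by a path whose length equals their distance. This holds for $\mathcal Z$ when $\mathcal S$ and $\mathcal A$ are convex subsets of normed spaces.

**Theorem 3.2.** *Under Assumption 2.1, the length $T$ of every $(\Lambda,\varepsilon)$-run satisfies the following bounds, where $k\ge1$ is an integer.*

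- *(a) If $\Lambda>2k-1$, then $T=\widetilde O(\varepsilon^{-\max\{2,\,d/k\}})$.*
- *(b) If $\Lambda=2k-1$, then $T=\widetilde O(\varepsilon^{-\max\{2,\,1+d/k\}})$.*
- *(c) If $\Lambda=1$ and $\mathcal Z$ is geodesic, then $T=\widetilde O(\varepsilon^{-\max\{4,\,d\}})$.*

With Theorem 3.1(a), this determines the worst-case exponent for all $1\le\Lambda<3$ on geodesic spaces with $d\ge4$. It also shows that the constant $3$ in Theorem 3.1(a) cannot be increased.

The proofs, in Appendices C.2 and C.3, track the pseudometric induced by the backups seen so far. A decoder that fits these backups cannot substantially contract this pseudometric. A new failure must therefore enlarge it, and we bound how often that can happen.

## 4 Efficient Representation Learning with Slack

At $\varepsilon=1/d$, Theorem 3.1(b) shows that a polynomial count requires $\Lambda=\Omega(\sqrt{d/\log d})$. Theorem 3.2 removes $d$ from the exponent only when $\Lambda$ is of order $d$. We now show that the square root is the correct threshold.

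### 4.1 A Potential Lemma for Lipschitz Heads

**Theorem 4.1.** *There is an absolute constant $C$ such that, under Assumption 2.1, if*
$$\Lambda\ge\Lambda_\star:=C\sqrt d\,\log^{3/2}(1/\varepsilon),$$
*then every $(\Lambda,\varepsilon)$-run has length less than $59\,d/\varepsilon^2$.*

The count matches Theorem 3.1(c) up to a constant factor. It does not depend on $\Phi$, $\mathcal X$ or $\rho$.

With linear heads, the iteration stops because a long sequence of backups contains one that is close to a linear combination of its predecessors. The next lemma replaces linear combinations by Lipschitz maps. We equip $\mathbb R^T$ with the $\ell_\infty$ metric and write $U_{<t}=(U_1,\dots,U_{t-1})$.

**Lemma 4.1** (Lipschitz potential lemma). *Let $T\le60d/\varepsilon^2$, and let $\mathcal U\subseteq[0,1]^T$ be $d$-dimensional. There are $\Lambda_\star$-Lipschitz maps $F_t:\mathbb R^{t-1}\to[0,1]$ such that*
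$$\sum_{t=1}^T\big(U_t-F_t(U_{<t})\big)^2\le33\,d\qquad\text{for every }U\in\mathcal U .$$

We apply the lemma to the vector of backups. Composing $F_t$ with the heads already fitted gives a head for the next discriminator.

**Analysis and technical challenges.** Without the Lipschitz requirement, the lemma follows from a halving argument. One predicts the median over the surviving candidates and discards half of them after each large error. This predictor is discontinuous, since a small change in an early coordinate can alter all later candidate sets.

We randomize the decision to discard, borrowing the idea of the median mechanism from differential privacy (Roth and Roughgarden, 2010). Rounds in which a discard is unlikely then contribute little to the sensitivity of the transcript. There are roughly $d$ discards, and their sensitivities add in squares, which gives $\sqrt d$. This randomization is used only in the proof (Appendix D.1).

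### 4.2 Learning from Data

Suppose we have $N$ independent samples $(z,x')$ with $z\sim\rho$. Let $\widehat L(\phi,g,f)$ be the sample mean of $(g(\phi(z))-f(x'))^2$.

**Algorithm 1** (Iter-BCRL.C with slack). For $t=1,2,\dots$:

1. Choose $\phi^t\in\Phi$ to minimize $\sum_{i<t}\min_{g\in\mathrm{Lip}_1}\widehat L(\phi,g,f^i)$.
2. Choose $f^t\in\mathcal F$ to maximize
$$\min_{g\in\mathrm{Lip}_\Lambda}\widehat L(\phi^t,g,f)-\min_{\tilde\phi\in\Phi,\ \tilde g\in\mathrm{Lip}_1}\widehat L(\tilde\phi,\tilde g,f).$$
3. Return $\phi^t$ if this maximum is at most $2\varepsilon^2$.

The only substantive change from Iter-BCRL.C is the use of $\mathrm{Lip}_\Lambda$ in step 2.

**Theorem 4.2.** *Suppose Assumptions 2.1 and 2.2 hold, and set $\Lambda=\Lambda_\star$. A sample size*
$$N=(d/\varepsilon)^{O(d)}+(d/\varepsilon)^{O(1)}\log(|\Phi|/\delta)$$
*suffices for the following to hold with probability at least $1-\delta$. Algorithm 1 returns a decoder $\widehat\phi$ within $\lceil59d/\varepsilon^2\rceil$ rounds. For every $f\in\mathcal F$, each minimizer $\widehat g_f$ of $\widehat L(\widehat\phi,\cdot,f)$ over $\mathrm{Lip}_\Lambda$ satisfies*
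$$\|\widehat g_f\circ\widehat\phi-\mathcal P[f]\|_\rho^2\le3\varepsilon^2 .$$

This is the type of guarantee that Song et al. (2024, Theorem 4.1) give for the full min-max-min program. The sample size remains exponential in $d$, with a larger constant in the exponent than theirs. Slack also has a downstream cost: discretizing a $\Lambda$-Lipschitz head can require a factor $\Lambda^d$ more cells.

## 5 Discussion

Enforcing a stricter Lipschitz constraint in training than at test time reduces the worst-case number of discriminators from exponential to linear in the latent dimension. Several questions remain.

- **Intermediate slack.** For fixed $\Lambda>3$ and large $d$, the exponent of $1/\varepsilon$ lies between order $d/(\Lambda^2\log d)$ and order $d/\Lambda$. We do not know its value.
- **Dependence on accuracy.** Can the factor $\log^{3/2}(1/\varepsilon)$ be removed from $\Lambda_\star$?
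- **General metrics.** For $\Lambda=1$ and spaces that are not geodesic, our bounds place the exponent between $d$ and $d+1$.
- **Optimization.** Our results count optimization problems and do not address the cost of solving them. It would be useful to test whether slack shortens the discriminator list for neural decoders.

## Appendix A: Additional Related Work

**Adversarial representation learning.** Bellemare et al. (2019) train representations on adversarial value functions. The iteration studied here is due to Modi et al. (2021). For linear heads, they and Mhammedi et al. (2023) bound its length by an elliptical potential argument. Their analyses allow the tested head a larger norm than the trained heads, and slack is the Lipschitz counterpart of this device. Applying a linear bound after discretization would involve a feature dimension of order $\varepsilon^{-d}$.

**Task diversity.** Sufficient sets are related to diverse sets of source tasks (Tripuraneni et al., 2020). The closest lower bound is due to Xu and Tewari (2021), who show that single-ReLU heads can require exponentially many tasks. Their input distribution is chosen after the source tasks. In Theorem 3.1, one distribution is fixed in advance, and every $\Lambda$-Lipschitz head is available at test time. Xu and Tewari also obtain transfer by composing source heads with a Lipschitz map, as we do in Lemma B.2. They assume that such a map exists, whereas Lemma 4.1 constructs one.

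**Online learning and privacy.** Entropy bounds for realizable online regression are known when no continuity in past labels is required; see Doron-Arad et al. (2026). Our proof of Lemma 4.1 combines the median mechanism with the square-root composition phenomenon of Dwork et al. (2010). Bassily et al. (2016) use this combination for general low-sensitivity queries. We measure sensitivity directly in Hellinger distance and sum over scales.

**Geometry and combinatorics.** For linear functionals, the $\sqrt d$ threshold corresponds to the theorem of John (1948), and Barvinok (2014) studies the associated tradeoff. The ball-growing argument with constant $2k-1$ follows a standard pattern in metric embeddings (Matoušek, 1996). Our matchings adapt the sphere construction of Behrend (1946) and Ruzsa and Szemerédi (1978), and the nearly orthogonal directions of Fischer et al. (2002); see also Alon et al. (2013). Matchings of violated pairs are a standard tool in property testing (Berman et al., 2014).

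## Appendix B: Technical Background

The first lemma is an approximate form of the extension theorem of McShane (1934).

**Lemma B.1** (Extension). *Let $\xi$ map a set $\Omega$ into a metric space. Suppose $u:\Omega\to[0,1]$ and $e:\Omega\to[0,\infty)$ satisfy*
$$u(p)-u(q)\le\Lambda\,\mathrm{dist}(\xi(p),\xi(q))+e(p)+e(q)\qquad\text{for all }p,q.$$
*Then some $\Lambda$-Lipschitz function $F$ with values in $[0,1]$ satisfies $|F\circ\xi-u|\le e$.*

*Proof.* The function $F_0(y)=\inf_q\{u(q)+e(q)+\Lambda\,\mathrm{dist}(y,\xi(q))\}$ is nonnegative and $\Lambda$-Lipschitz. Taking $q=p$ gives $F_0(\xi(p))\le u(p)+e(p)$. The hypothesis gives $F_0(\xi(p))\ge u(p)-e(p)$. Set $F=\min\{1,F_0\}$. ∎

**The backups of a run.** Given a run, let $U(z)=(\mathcal P[f^t](z))_{t\le T}$. By Assumption 2.1, $U(z)$ is a $1$-Lipschitz function of $\phi^\star(z)$. It therefore takes values in a $d$-dimensional set $\mathcal U\subseteq[0,1]^T$.

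For $i<t$, let $g^{t,i}\in\mathrm{Lip}_1$ attain $\mathrm{err}_1(\phi^t,f^i)$, and put
$$\omega_t(z)=\max_{i<t}\big|g^{t,i}(\phi^t(z))-U_i(z)\big|.$$
Empty maxima are zero. Definition 2.2 gives $\|\omega_t\|_\rho\le\varepsilon/(4\Lambda)$.

**Lemma B.2** (Transfer). *In a $(\Lambda,\varepsilon)$-run, every $\Lambda$-Lipschitz map $F:\mathbb R^{t-1}\to[0,1]$ satisfies $\|U_t-F(U_{<t})\|_\rho>3\varepsilon/4$.*

*Proof.* The head $g=F(g^{t,1},\dots,g^{t,t-1})$ belongs to $\mathrm{Lip}_\Lambda$, and $|g\circ\phi^t-F(U_{<t})|\le\Lambda\omega_t$. Hence
$$\varepsilon<\mathrm{err}_\Lambda(\phi^t,f^t)\le\|U_t-F(U_{<t})\|_\rho+\varepsilon/4.\qquad∎$$

**Summing over scales.** Let $\mathcal R=\{1/2,1/4,\dots,R_0\}$, where $R_0$ is the power of two in $(\varepsilon/8,\varepsilon/4]$. Every number in $(R_0,1]$ lies in $(R,2R]$ for some $R\in\mathcal R$. For $U,V\in\mathbb R^T$, define
$$\Delta_t(U,V)=\|U_{<t}-V_{<t}\|_\infty,\qquad X_t(U,V)=|U_t-V_t|-\Lambda\Delta_t(U,V).$$

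**Lemma B.3** (Marked rounds). *Suppose each $U\in\mathcal U$ and $R\in\mathcal R$ is assigned a set $I_R(U)\subseteq[T]$ of at most $b(R)$ marked rounds. Suppose that whenever $X_t(U,V)>R_0$, some $R\in\mathcal R$ satisfies*
$$2R\ge X_t(U,V)\qquad\text{and}\qquad t\in I_R(U)\cup I_R(V).$$
*Then there are $\Lambda$-Lipschitz maps $F_t:\mathbb R^{t-1}\to[0,1]$ such that, for every $U\in\mathcal U$,*
$$\sum_{t\le T}\big(U_t-F_t(U_{<t})\big)^2\le\frac{T\varepsilon^2}{16}+4\sum_{R\in\mathcal R}R^2b(R).$$

*Proof.* Let $e_t(U)$ be the largest element of $\{R_0\}\cup\{2R:t\in I_R(U)\}$. The hypothesis gives $X_t(U,V)\le e_t(U)+e_t(V)$ for all $U,V\in\mathcal U$. Lemma B.1 with $\xi(U)=U_{<t}$ gives $F_t$ with error at most $e_t(U)$. Finally, $\sum_te_t(U)^2\le TR_0^2+\sum_R4R^2b(R)$. ∎

## Appendix C: Proofs from Section 3

### C.1 Proof of Theorem 3.1

We first reduce the theorem to a combinatorial construction.

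**Definition C.1.** *A $(T,\mu,\sigma)$-system on a finite set $\Omega$ consists of functions $v_1,\dots,v_T:\Omega\to[0,1]$ and matchings $M_1,\dots,M_T$ on $\Omega$ with two properties. Each matching covers at least $\mu|\Omega|$ points. For every $\{p,q\}\in M_t$,*
$$|v_t(p)-v_t(q)|=1,\qquad |v_i(p)-v_i(q)|\le\sigma\quad\text{for all }i\ne t.$$

**Lemma C.1.** *Suppose there is a $(T,\mu,\sigma)$-system with $0<\sigma<1/\Lambda$ and $|\Omega|\le n^d$ for an integer $n$. The conclusions of Theorem 3.1 hold with this $T$ whenever*
$$\varepsilon<\frac{\sqrt\mu\,(1-\Lambda\sigma)}{4n}.\tag{1}$$

*Proof.* **The model.** Put $\beta=1/(2n)$. The current observations are the points of $\Omega$, and $\rho$ is uniform on them. A preceding layer with a fixed initial state can generate this distribution. The true decoder maps $\Omega$ injectively into the grid $\{0,2\beta,\dots,2(n-1)\beta\}^d$.

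The next layer has an observation $p'$ for each $p\in\Omega$, and one more observation $\bot$. The true decoder maps these injectively into a subset of the cube of diameter at most $\sigma$. From latent state $s$, the next observation is $p'$ with probability
$$(\beta-\|s-\phi^\star(p)\|_\infty)_+,$$
and it is $\bot$ with the remaining probability.

These bumps are $1$-Lipschitz and are positive on disjoint balls. If $s$ and $\tilde s$ lie in different balls, with bump values $h$ and $\tilde h$, their transition laws have total variation distance $\max\{h,\tilde h\}\le h+\tilde h\le\|s-\tilde s\|_\infty$. Otherwise at most one bump is involved. Thus Assumption 2.1 holds. Rewards are zero, and unreachable latent states emit dummy observations on which all decoders agree. For $p\in\Omega$,
$$\mathcal P[f](p)=(1-\beta)f(\bot)+\beta f(p').$$

**The decoders.** Let $\Phi=\{\phi^\star,\psi_1,\dots,\psi_T\}$, and let $\mathbf e$ be the first coordinate vector. Orient each pair of $M_t$ as $(p,q)$ and set $\psi_t(q)=\phi^\star(p)+\sigma\beta\mathbf e$. On the rest of $\Omega$, let $\psi_t=\phi^\star$. Then $\psi_t$ places the pairs of $M_t$ at distance $\sigma\beta$, and all other pairs at distance at least $\beta$. On the next layer, set $\psi_t(p')=v_t(p)\mathbf e$ and $\psi_t(\bot)=0$.

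**Each discriminator detects at most one decoder.** Let $f=g\circ\phi\in\mathcal F$ with $\phi\ne\psi_t$. Then $|\mathcal P[f](p)-\mathcal P[f](q)|$ is at most $\beta$ for all pairs, and at most $\sigma\beta$ for pairs in $M_t$. Lemma B.1 with $e=0$ gives $\mathrm{err}_1(\psi_t,f)=0$.

**Each $\psi_t$ is bad.** Let $f$ be the first coordinate of $\psi_t$. Its backup changes by $\beta$ across each pair of $M_t$. A $\Lambda$-Lipschitz head composed with $\psi_t$ changes by at most $\Lambda\sigma\beta$. The two squared errors therefore sum to at least $\beta^2(1-\Lambda\sigma)^2/2$. There are at least $\mu|\Omega|/2$ pairs, so
$$\mathrm{err}_\Lambda(\psi_t,f)\ge\sqrt\mu\,\beta(1-\Lambda\sigma)/2>\varepsilon .$$

Any set of fewer than $T$ discriminators is thus fitted exactly by some bad decoder. Moreover, each unsuccessful round of the iteration eliminates only the decoder just tried. Under random tie-breaking, the decoders are tried in uniformly random order, and on average $T/2$ of them precede $\phi^\star$. ∎

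**Proof of (a).** Fix integers $m\ge3$ and $b\ge1$. Let $\Omega$ be the disjoint union of a left side $[b]^m$ and a right side $[2b]^m$.

Inner products of vectors in $[b]^m$ take at most $mb^2$ values. Hence there is a set $S\subseteq[b]^m$ of at least $b^{m-2}/m$ vectors with the same Euclidean norm. Similarly, for each $s\in S$, there is a set $Y_s\subseteq[b]^m$ of at least $b^{m-2}/m$ points on which $\langle s,\cdot\rangle$ is constant.

Let $M_s$ match each left point $y\in Y_s$ to the right point $y+s$. On the left, let $v_s$ equal $0$ on $Y_s$ and $2/3$ elsewhere. On the right, let it equal $1$ on $Y_s+s$ and $1/3$ elsewhere.

Across a pair $(y,y+s')$ of $M_{s'}$, the function $v_s$ changes by $1/3$ unless both $y$ and $y+s'-s$ lie in $Y_s$. In that case $\langle s,s'-s\rangle=0$, and equality of norms forces $s'=s$. We have obtained a system with
$$T\ge b^{m-2}/m,\qquad\mu\ge1/(m2^mb^2),\qquad\sigma=1/3 .$$

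With $n=\lceil|\Omega|^{1/d}\rceil$, the right side of (1) is at least $c\,b^{-1-m/d}$, where $c>0$ does not depend on $b$. Take the largest $b$ for which this quantity exceeds $\varepsilon$. For small $\varepsilon$, this gives $T\ge c'\varepsilon^{-d(m-2)/(m+d)}$ with $c'>0$ independent of $\varepsilon$. Choose $m$ so that $d(m-2)/(m+d)>d-\gamma$. ∎

**Proof of (b).** Put
$$n=\lfloor\varepsilon^{-1/4}\rfloor\ge2,\qquad m=\Big\lfloor\frac{d\log n}{\log(2d)}\Big\rfloor\ge1,\qquad\Omega=[2d]^m .$$
Then $|\Omega|\le n^d$. Since $n\ge\varepsilon^{-1/8}$, we also have $m\ge d\log(1/\varepsilon)/(16\log(2d))$.

Let $S\subseteq\{\pm1\}^m$ be maximal subject to $|\langle s,s'\rangle|\le m/(4\Lambda)$ for distinct $s,s'\in S$. By Hoeffding's inequality, each element excludes at most a fraction $2e^{-m/(32\Lambda^2)}$ of the sign vectors. Therefore $|S|\ge\frac12e^{m/(32\Lambda^2)}$, which is at least the claimed bound.

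Let $\chi(y)$ be $2\,\mathrm{dist}(y,2\mathbb Z)-1/2$, clipped to $[0,1]$. This function is $2$-Lipschitz. If $\mathrm{dist}(y,2\mathbb Z)\le1/4$, then $\chi(y)=0$ and $\chi(y+1)=1$.

For each $s\in S$, there are $(2d-1)^m$ points $p\in\Omega$ with $p+s\in\Omega$. For some $c_s\in\{0,\frac12,1,\frac32\}$, at least a quarter of them satisfy
$$\mathrm{dist}\big(\langle s,p\rangle/m-c_s,\,2\mathbb Z\big)\le1/4.$$
Let $M_s$ consist of the pairs $\{p,p+s\}$ for these $p$, and set $v_s(p)=\chi(\langle s,p\rangle/m-c_s)$.

Each pair has $v_s(p)=0$ and $v_s(p+s)=1$, so the pairs are disjoint. For $s'\ne s$, the function $v_{s'}$ changes across such a pair by at most $2|\langle s,s'\rangle|/m\le1/(2\Lambda)$. This gives a system with $T=|S|$, $\sigma=1/(2\Lambda)$, and
$$\mu\ge\tfrac12\Big(1-\frac1{2d}\Big)^m\ge\tfrac12\,4^{-m/(2d)}\ge\frac1{2n}.$$
The right side of (1) is at least $\varepsilon^{3/8}/12$, which exceeds $\varepsilon$ when $\varepsilon\le1/64$. ∎

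**Proof of (c).** Put $b=\lfloor1/(257\varepsilon^2)\rfloor$, $m=\lfloor d/2\rfloor$, and $\Omega=[b]\times\{0,1\}^m$. The hypotheses give $b\ge15$, $d\ge24$ and $|\Omega|\le2^d$.

For $(i,j)\in[b]\times[m]$, let $v_{ij}(i',y)=\mathbb 1\{i'=i\}\,y_j$. Let $M_{ij}$ pair the points of block $i$ that differ only in coordinate $j$. Every other function is constant on each such pair. We may therefore take $\mu=1/b$, $\sigma=1/(2\Lambda)$ and $n=2$. The right side of (1) is $1/(16\sqrt b)>\varepsilon$, and $T=bm\ge d/(1000\varepsilon^2)$. ∎

### C.2 Proof of Theorem 3.2(a) and (b)

Write $\Lambda=(1+\tau)(2k-1)$ with $\tau\ge0$. Fix $R\in\mathcal R$ and put $\eta=R/(5\Lambda)$. Let $\mathcal N$ be an $\eta$-cover of $\mathcal U$ of size $K\le(10\Lambda/R)^d$.

Define radii by $r_0=0$ and $r_{i+1}=(1+\tau)(r_i+\eta)$. The number $n_R$ of radii in $(0,1)$ is at most $1/\eta$. If $\tau>0$, it is also at most $1+\log(1/\eta)/\log(1+\tau)$.

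**Marks.** For $W\in\mathcal N$, let $B_t(W,r)=\{W'\in\mathcal N:\Delta_t(W,W')\le r\}$. These balls shrink as $t$ grows, and their sizes lie between $1$ and $K$. Mark round $t$ for $W$ if
$$|B_t(W,jr)|\ge(1+K^{-1/k})\,|B_{t+1}(W,jr)|$$
for some $j\in[k]$ and some $r=r_i\in(0,1)$. Since $\log_2(1+x)\ge x$ on $[0,1]$, the number of marked rounds is at most
$$b(R)=k\,n_RK^{1/k}\log_2K .$$
Each $U\in\mathcal U$ inherits the marks of a fixed cover point within distance $\eta$.

**Every violation is marked.** Suppose $X_t(U,V)>R$. The cover points $W,W'$ of $U,V$ satisfy
$$|W_t-W'_t|>\Lambda\big(\Delta_t(W,W')-2\eta\big)+R-2\eta\ge\Lambda\big(\Delta_t(W,W')+\eta\big).$$
Let $r$ be the first radius exceeding $\Delta_t(W,W')$. Then $r\le(1+\tau)(\Delta_t(W,W')+\eta)$, so
$$\Delta_t(W,W')\le r,\qquad\Delta_{t+1}(W,W')>(2k-1)r .$$
In particular, $r<1$.

Let $W^0,W^1,\dots,W^k$ alternate between $W$ and $W'$, and put $\nu_j=|B_{t+1}(W^j,jr)|$. For $j\in[k]$, the balls $B_{t+1}(W^{j-1},(j-1)r)$ and $B_{t+1}(W^j,jr)$ are disjoint. Both are contained in $B_t(W^j,jr)$, so $|B_t(W^j,jr)|\ge\nu_j+\nu_{j-1}$. Since $\nu_0\ge1$ and $\nu_k\le K$, some $j$ has $\nu_{j-1}\ge K^{-1/k}\nu_j$. Round $t$ is therefore marked for $W$ or $W'$.

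**Conclusion.** Choosing $R$ with $X_t(U,V)\in(R,2R]$ verifies the hypothesis of Lemma B.3. Integrate its conclusion against $\rho$ and apply Lemma B.2. This gives
$$T\le8\varepsilon^{-2}\sum_{R\in\mathcal R}R^2b(R).$$
Up to logarithms and factors depending on $d$ and $\Lambda$, the quantity $b(R)$ is at most $R^{-d/k}$ if $\tau>0$, and at most $R^{-1-d/k}$ if $\tau=0$. Both claims follow. ∎

### C.3 Proof of Theorem 3.2(c)

In part (b), the extra factor $1/\varepsilon$ arises because a distant pair can be pushed apart many times by small amounts. In a geodesic space, long geodesics between such pairs must often pass close to one another. Each such encounter reveals a further violated pair, which compensates for this factor.

In this proof, abbreviate $\Delta_t(z,z')=\Delta_t(U(z),U(z'))$ and $D_t(z,z')=D(\phi^t(z),\phi^t(z'))$. The fitted heads are $1$-Lipschitz, so
$$\Delta_t(z,z')\le D_t(z,z')+\omega_t(z)+\omega_t(z').\tag{2}$$
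Define
$$E_t(z,z')=U_t(z)-U_t(z')-D_t(z,z')-2\omega_t(z)-2\omega_t(z').$$

**A fractional matching.** Fix $R\in\mathcal R$ and put $r=R/16$. Take an $r$-cover of $\mathcal Z$ of size $K\le(32/R)^d$. Partition $\mathcal X\times\mathcal A$ into cells according to the cover point nearest to $\phi^\star(z)$, with a fixed rule for ties. Within a cell, $U$ varies by at most $2r$.

Fix $t$. List the ordered pairs of cells $(B_j,B'_j)$ that contain witnesses $z_j\in B_j$ and $z'_j\in B'_j$ with $E_t(z_j,z'_j)>R$. The two cells in a pair are distinct.

Choose weights $w_j\ge0$ of maximum total, subject to the pairs involving each cell $B$ having total weight at most $\rho(B)$. Write $\mu_t=\sum_jw_j$, and mark the cells whose constraint is tight. By maximality, every listed pair contains a marked cell. The marked cells have total mass at most $2\mu_t$.

**Nearby geodesics.** On a geodesic from $\phi^t(z_j)$ to $\phi^t(z'_j)$, take
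$$n_j=1+\lfloor D_t(z_j,z'_j)/(3r)\rfloor$$
points spaced $3r$ apart. Their nearest cover points are distinct. Let $p_j\in\mathbb R^K$ be the uniform distribution on these cover points. For cells $B,B'$, define
$$G(B,B')=\inf_{y\in B,\ y'\in B'}\log_2\frac{\Delta_{t+1}(y,y')+2r}{\Delta_t(y,y')+2r}\ \ge0 .$$
We claim that, for all $i,j$,
$$G(B_i,B'_j)+G(B_j,B'_i)\ge\tfrac13\langle p_i,p_j\rangle.\tag{3}$$

Suppose the inner product is positive. It is at most $1/n$, where $n=\max\{n_i,n_j\}$. The two geodesics pass within $2r$ of each other, so
$$D_t(z_i,z'_j)+D_t(z_j,z'_i)\le D_t(z_i,z'_i)+D_t(z_j,z'_j)+4r\le10rn .$$
The first inequality gives $E_t(z_i,z'_j)+E_t(z_j,z'_i)>2R-4r=28r$. By symmetry, assume $E_t(z_i,z'_j)>14r$.

Put $\ell=D_t(z_i,z'_j)\le10rn$ and $\omega=\omega_t(z_i)+\omega_t(z'_j)$. Throughout $B_i\times B'_j$, inequality (2) and the bound on $E_t$ give
$$\Delta_t\le\ell+\omega+4r,\qquad\Delta_{t+1}\ge\ell+2\omega+10r .$$
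The ratio in the definition of $G(B_i,B'_j)$ is therefore at least
$$1+\frac{\omega+6r}{\ell+\omega+6r}\ge1+\frac{6r}{\ell+6r}\ge1+\frac1{3n}.$$
This proves (3).

**The potential.** Let $\Psi_t=\mathbb E\log_2(\Delta_t(z,z')+2r)$, where $z,z'\sim\rho$ are independent. The weight constraints, inequality (3) and the Cauchy–Schwarz inequality give
$$\Psi_{t+1}-\Psi_t\ge\sum_{i,j}w_iw_j\,G(B_i,B'_j)\ge\frac16\Big\|\sum_jw_jp_j\Big\|_2^2\ge\frac{\mu_t^2}{6K}.$$
The total increase of $\Psi_t$ is at most $\log_2(1+8/R)$. Making the dependence on $R$ explicit, we obtain
$$\sum_{t\le T}\mu_t(R)\le\sqrt{6T\,(32/R)^d\log_2(1+8/R)}.\tag{4}$$

**Conclusion.** Let $e_t(z)$ be the maximum of $R_0$ and all values $2R$ for which the cell of $z$ is marked at scale $R$ in round $t$. Then $E_t(z,z')\le e_t(z)+e_t(z')$ for all $z,z'$. Lemma B.1 with $\xi=\phi^t$ and $e=e_t+2\omega_t$ gives
$$\varepsilon<\mathrm{err}_1(\phi^t,f^t)\le\|e_t\|_\rho+\varepsilon/2 .$$
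Consequently,
$$\frac{\varepsilon^2}4<\|e_t\|_\rho^2\le\frac{\varepsilon^2}{16}+8\sum_RR^2\mu_t(R).$$
Summing over $t$ and applying (4) yields $\sqrt T=\widetilde O\big(\varepsilon^{-2}\sum_RR^{2-d/2}\big)$. Hence $T=\widetilde O(\varepsilon^{-\max\{4,d\}})$. ∎

## Appendix D: Proofs from Section 4

### D.1 Proofs of Lemma 4.1 and Theorem 4.1

**Randomized halving.** Fix $R\in\mathcal R$ and an $(R/4)$-cover $\mathcal N$ of $\mathcal U$ of size at most $(8/R)^d$. Put
$$J_R=1+d\log_2(8/R),\qquad\kappa=\frac4R\operatorname{arsinh}\frac{\pi}{2\varepsilon}.$$
Define a continuous function on $[0,\infty)$ by
$$\theta(v)=\begin{cases}0,&v\le R/4,\\ \varepsilon\sinh\big(\kappa(v-R/4)\big),&R/4\le v\le R/2,\\ \pi/2,&v\ge R/2.\end{cases}$$
Away from its two breakpoints,
$$\theta'(v)^2\le\kappa^2\big(\varepsilon^2+\theta(v)^2\big)\le\kappa^2\Big(\varepsilon^2+\frac{\pi^2}4\sin^2\theta(v)\Big).\tag{5}$$

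Given any input $w\in\mathbb R^T$, generate a transcript $Y\in\{-1,0,1\}^T$ as follows. Start with the candidate set $\mathcal C=\mathcal N$. In round $t$, if $\mathcal C$ is empty, set $m_t=\theta_t=Y_t=0$. Otherwise:

1. Let $m_t$ be the lower median of the values $W_t$ for $W\in\mathcal C$. Put $\theta_t=\theta(|w_t-m_t|)$.
2. With probability $\cos^2\theta_t$, set $Y_t=0$ and leave $\mathcal C$ unchanged.
3. With probability $\sin^2\theta_t$, set $Y_t=\operatorname{sign}(w_t-m_t)$. Keep only those $W\in\mathcal C$ with $\operatorname{sign}(W_t-m_t)=Y_t$. We call this a *discard*.

The median $m_t$ is determined by $Y_{<t}$. Each discard removes at least half of a nonempty candidate set. Thus there are at most $J_R$ discards on every input.

**Lemma D.1** (Sensitivity). *Let $Q^t_w$ be the law of $Y_{<t}$ on input $w$. For all $w,w'\in\mathbb R^T$,*
$$\|Q^t_w-Q^t_{w'}\|_{\mathsf{TV}}\le L_R\,\Delta_t(w,w'),\qquad L_R=\kappa\sqrt{\varepsilon^2T+\pi^2J_R/4}.$$

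*Proof.* Run the process on $w(\lambda)=(1-\lambda)w+\lambda w'$. Let $A_i(\lambda)$ be the vector of square roots of the probabilities of the transcripts $y_{\le i}$, with $A_0=1$. Then
$$A_i(y_{\le i})=A_{i-1}(y_{<i})\,q(y_i\mid y_{<i}).$$
Here $q(\cdot\mid y_{<i})\in\mathbb R^3$ is a unit vector whose entries are $\cos\theta_i$, $\sin\theta_i$ and $0$, in an order determined by the sign of $w_i(\lambda)-m_i$.

For a fixed history, $m_i$ does not depend on $\lambda$. Since $\theta$ vanishes near zero, $q$ is continuous and piecewise continuously differentiable in $\lambda$. Write a dot for the derivative. Outside finitely many values of $\lambda$, we have $\langle q,\dot q\rangle=0$ and $\|\dot q\|_2=|\dot\theta_i|$. The cross term in the product rule therefore vanishes, and
$$\|\dot A_i\|_2^2=\|\dot A_{i-1}\|_2^2+\mathbb E_{w(\lambda)}\big[\dot\theta_i^{\,2}\big].$$

The expectation of $\sum_i\sin^2\theta_i$ is the expected number of discards, which is at most $J_R$. Summing over $i<t$ and using (5) gives $\|\dot A_{t-1}\|_2\le L_R\Delta_t(w,w')$.

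Integrate over $\lambda\in[0,1]$. The claim follows from the inequality $\|Q-Q'\|_{\mathsf{TV}}\le\|\sqrt Q-\sqrt{Q'}\|_2$, which is a consequence of Cauchy–Schwarz. ∎

**Proof of Lemma 4.1.** We apply Lemma B.3 with $\Lambda=\Lambda_\star$. Since $\varepsilon^2T\le60d$ and $R>\varepsilon/8$,
$$4RL_R\le16\operatorname{arsinh}\Big(\frac\pi{2\varepsilon}\Big)\sqrt{60d+\frac{\pi^2}4\Big(1+d\log_2\frac{64}\varepsilon\Big)}\le\Lambda_\star\tag{6}$$
for a sufficiently large absolute constant $C$.

*Marks.* Run the process on $U\in\mathcal U$, and let $W\in\mathcal N$ be within $R/4$ of $U$. A discard requires $|U_t-m_t|>R/4$, in which case $W_t-m_t$ has the same sign as $U_t-m_t$. Thus $W$ always survives, and $\mathcal C$ is never empty.

It follows that $|U_t-m_t|\ge R/2$ forces a discard. Therefore
$$\sum_{t\le T}Q^t_U\big(|U_t-m_t|\ge R/2\big)\le J_R .$$
Let $I_R(U)$ be the set of rounds in which this probability exceeds $1/4$. It has at most $b(R)=4J_R$ elements.

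*Every violation is marked.* Suppose $X_t(U,V)>R_0$, and choose $R\in\mathcal R$ with $R<|U_t-V_t|\le2R$. Then $2R\ge X_t(U,V)$.

Assume for contradiction that $t\notin I_R(U)\cup I_R(V)$. The events $\{|U_t-m_t|<R/2\}$ and $\{|V_t-m_t|<R/2\}$ are disjoint and are determined by $Y_{<t}$. The first thus has probability at least $3/4$ under $Q^t_U$ and at most $1/4$ under $Q^t_V$. Lemma D.1 gives $\Delta_t(U,V)\ge1/(2L_R)$. By (6),
$$\Lambda_\star\Delta_t(U,V)\ge2R\ge|U_t-V_t|,$$
which contradicts $X_t(U,V)>0$.

*Summation.* Lemma B.3 bounds the total squared error by
$$\frac{T\varepsilon^2}{16}+16\sum_{j\ge1}4^{-j}\big(1+d(j+3)\big)\le\frac{15d}4+16\Big(\frac13+\frac{13d}9\Big)\le33\,d.\qquad∎$$

**Proof of Theorem 4.1.** Suppose a run has length at least $59d/\varepsilon^2$, and truncate it to length $T=\lceil59d/\varepsilon^2\rceil\le60d/\varepsilon^2$. Apply Lemma 4.1 to its set $\mathcal U$ and integrate against $\rho$. By Lemma B.2,
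$$33\,d\ge\sum_{t\le T}\|U_t-F_t(U_{<t})\|_\rho^2>\frac9{16}T\varepsilon^2\ge\frac{531}{16}\,d>33\,d,$$
a contradiction. ∎

### D.2 Proof of Theorem 4.2

Put $T=\lceil59d/\varepsilon^2\rceil$ and $\zeta=\varepsilon^2/(32\Lambda^2T)$. The expected loss is
$$L(\phi,g,f)=\|g\circ\phi-\mathcal P[f]\|_\rho^2+v(f),\qquad v(f)=\mathbb E\operatorname{Var}\big(f(x')\mid z\big).$$
By Assumptions 2.1 and 2.2, its minimum over $\Phi\times\mathrm{Lip}_1$ is $v(f)$, attained at $\phi^\star$.

**Uniform convergence.** Let $\gamma=\zeta/32$. Approximate each head by rounding its value at the nearest point of a $(\gamma/\Lambda)$-cover down to a multiple of $\gamma$. The uniform error is at most $2\gamma$. Approximate the discriminators in the same way.

This approximates every loss function within $8\gamma$ by one of $M$ functions with values in $[0,1]$, where
$$\log M\le2\log|\Phi|+2(2\Lambda/\gamma)^d\log(1+1/\gamma).$$
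By Hoeffding's inequality and a union bound, $N\ge2\zeta^{-2}\log(2M/\delta)$ ensures that
$$\sup_{\phi\in\Phi,\ g\in\mathrm{Lip}_\Lambda,\ f\in\mathcal F}\big|\widehat L(\phi,g,f)-L(\phi,g,f)\big|\le16\gamma+\zeta/2=\zeta$$
with probability at least $1-\delta$. Both $\Lambda$ and $1/\zeta$ are at most polynomial in $d/\varepsilon$, so this sample size has the stated form. We work on this event.

**Termination.** Comparing $\phi^t$ with $\phi^\star$ in step 1 gives, for $t\le T$,
$$\sum_{i<t}\mathrm{err}_1(\phi^t,f^i)^2\le2T\zeta=\Big(\frac\varepsilon{4\Lambda}\Big)^2 .$$
If the algorithm does not return in round $t$, then $\mathrm{err}_\Lambda(\phi^t,f^t)^2>2\varepsilon^2-2\zeta\ge\varepsilon^2$. Thus $T$ unsuccessful rounds would form a run, contradicting Theorem 4.1.

**Accuracy.** When the algorithm returns, every $f\in\mathcal F$ satisfies
$$L(\widehat\phi,\widehat g_f,f)\le\min_{\tilde\phi\in\Phi,\ \tilde g\in\mathrm{Lip}_1}\widehat L(\tilde\phi,\tilde g,f)+2\varepsilon^2+\zeta\le v(f)+2\varepsilon^2+2\zeta .$$
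Subtracting $v(f)$ and using $2\zeta\le\varepsilon^2$ completes the proof. ∎
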